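# Online likelihood-ratio estimation from coupled pairs: minimax rates for estimation and testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of likelihood-ratio estimation (LRE) is built for two independent samples. Many streams consist instead of pairs $(x_t\sim P,\ x'_t\sim Q)$ whose members are close, such as two runs of a simulator with the same seed. We determine what this dependence is worth. Suppose that the kernel is bounded, the centered ratio satisfies a source condition of order $\beta$, the pairs lie at root-mean-square kernel distance at most $\varepsilon$, and the Pearson divergence is of order at most $\chi^2$. For all $n$, $\varepsilon$ and feasible $\chi$, the minimax error over such problems is, up to constants,
$$\min\Big\{\chi,\ \big((\varepsilon+\chi)/\sqrt n\big)^{2\beta/(2\beta+1)}\Big\},$$
and a one-pass recursion attains it. We also find the minimax separation for testing $P=Q$ and the minimax error over Sobolev balls. The smoothness can be adapted to at no cost in rate when $\varepsilon$ is known, but in general not otherwise. As an application, sharing seeds raises the exponent for learning the score of a black-box simulator from $\beta/(4\beta+1)$, the best possible with fresh seeds, to $\beta/(2\beta+1)$.

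## 1 Introduction

Optimal tests, change-point detectors and importance weights are all expressed through the likelihood-ratio of two distributions. When the distributions are unknown, the ratio can be fitted directly by minimizing the variational form of a divergence [1, 2, 3]. De la Concha, Vayatis and Kalogeratos [4] brought this approach to data streams. Their method, OLRE, receives one pair $(x_t,x'_t)$ at a time and takes a stochastic gradient step on the Pearson objective in a Reproducing Kernel Hilbert Space (RKHS).

Their setting raises a question that does not arise with two separate samples. It asks for independence across time, but it leaves free the dependence *within* a pair. That dependence is often strong. A unit is measured before and after an intervention, an input is processed by two versions of a system, or a simulator is run at two nearby parameter values with the same random numbers. The bounds of [4] involve only the marginals, so they cannot register it.

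The question matters most when $P$ and $Q$ are close. If their divergence is $\chi^2$, independent samples cannot tell them apart before $n$ is of order $\chi^{-2}$. For a difference of means, pairing is the classical remedy, and a within-pair spread $\varepsilon$ turns $n$ into $n/\varepsilon^2$. We show that a likelihood-ratio also benefits, but according to a different law.

***Contribution.*** We give a minimax theory of LRE from coupled pairs, with the coupling otherwise unknown.

- **Estimation.** The noise level of the problem is $\varepsilon+\chi$. A centered online recursion achieves the resulting rate, and no estimator, online or offline, improves on it (Theorems 1 and 2).
- **Testing.** The minimax separation has an elbow at $\varepsilon=n^{-1/(4\beta)}$. Below it, the unregularized maximum mean discrepancy is optimal (Theorem 3).
- **Adaptation.** Given $\varepsilon$, the smoothness need not be known. Without $\varepsilon$, a polynomial loss can be unavoidable (Theorem 4).
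- **Applications.** Over Sobolev balls, the rate passes from that of ratio estimation to that of score estimation as the coupling tightens (Theorem 5). For simulators, coupling changes the attainable exponent (Theorem 6).

None of the bounds contains a logarithmic factor.

## 2 Problem statement and background

### 2.1 Likelihood-ratio estimation from pairs

***Relative likelihood-ratio.*** Let $P,Q$ be probability measures on $\mathcal X$. Fix $\alpha\in[0,1)$ and put $P^\alpha=(1-\alpha)P+\alpha Q$. The target of [3, 4] is $r^\alpha=dQ/dP^\alpha$. We work with its centered version
$$g=\frac{d(Q-P)}{dP^\alpha},\qquad r^\alpha=1+(1-\alpha)g .$$
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscript refer to $L^2(P^\alpha)$. If $\alpha=0$, we assume that $g$ exists and is square integrable. The relative Pearson divergence equals $(1-\alpha)^2\|g\|^2/2$.

***Defining the coupled setting.*** We observe pairs drawn from an unknown law $\rho$ on $\mathcal X^2$ with marginals $P$ and $Q$. An estimator $\tilde g$ is any function of the pairs. Its *risk* is $(\mathbb E\|\tilde g-g\|^2)^{1/2}$.

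### 2.2 Important notions for the analysis

***Covariance operator.*** Let $\mathbb H$ be a separable RKHS with measurable kernel $K$, and write $K_x=K(x,\cdot)$. Let $S:\mathbb H\to L^2(P^\alpha)$ be the inclusion, which we usually leave implicit. Put $\Sigma=S^*S$ and $L=SS^*$. Thus $L$ is the integral operator of $K$, and $\|f\|^2=\langle f,\Sigma f\rangle_{\mathbb H}$ for $f\in\mathbb H$.

***Increments.*** Each pair supplies
$$D_t=K_{x'_t}-K_{x_t},\qquad A_tf=(1-\alpha)f(x_t)K_{x_t}+\alpha f(x'_t)K_{x'_t}.$$
For every coupling, $\mathbb EA_t=\Sigma$ and $\mu:=\mathbb ED_t=S^*g$.

## 3 Online LRE by centered Pearson-divergence minimization

For $f\in\mathbb H$,
$$\tfrac12\|f-g\|^2-\tfrac12\|g\|^2=\mathbb E\Big[\tfrac{1-\alpha}2f(x_t)^2+\tfrac\alpha2f(x'_t)^2-\big(f(x'_t)-f(x_t)\big)\Big].$$
The functional gradient of the bracket is $A_tf-D_t$. Its first term is small when $f$ is small, and its second is small when the pair is close. This suggests the following method.

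> **Algorithm 1 (Centered online LRE).**
> *Input:* a horizon $n=2m$ and a step-size $\eta\in[0,1/4]$.
> 1. Set $f_0=0$.
> 2. For $t=1,\dots,n$, set
> $$f_t=f_{t-1}+\eta\big(1-\alpha f_{t-1}(x'_t)\big)K_{x'_t}-\eta\big(1+(1-\alpha)f_{t-1}(x_t)\big)K_{x_t}.$$
> 3. Return $\hat g=\frac1m\sum_{t=m+1}^nf_t$ and $\hat r^\alpha=1+(1-\alpha)\hat g$.

Step 2 reads $f_t=f_{t-1}+\eta(D_t-A_tf_{t-1})$ and costs $O(t)$ kernel evaluations. We take $n$ even throughout. If the horizon is unknown, restarting on blocks of lengths $2,4,8,\dots$ changes only constants.

The components of the method have precedents. Unregularized kernel stochastic gradient descent is studied in [5, 6], tail averaging in [7], and centering the ratio at a reference function in [8].

## 4 Theoretical guarantees

Existing rates for LRE concern independent samples or do not depend on the coupling. They include entropy-based bounds [1], adaptive kernel methods [9], and recent results for unbounded ratios [10] and local polynomials [11]. Minimax kernel tests under source conditions are also known for independent samples [12]. Tests of equal marginals exist for paired data, for example [13], but we know of no minimax rates in terms of the strength of the coupling, for either testing or estimation. All proofs are in Appendix B.

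### 4.1 Convergence guarantees and their optimality

**Assumption 1.** The pairs $(x_t,x'_t)$ are iid with law $\rho$.

**Assumption 2.** $K(x,x)\le1$ for all $x$.

These are the first two hypotheses of [4], with the kernel normalized. They are in force throughout.

**Assumption 3.** $\mathbb E\|K_{x'_t}-K_{x_t}\|_{\mathbb H}^2\le\varepsilon^2$.

This always holds with $\varepsilon=2$. For the Gaussian kernel $e^{-|x-y|^2/2}$, it holds with $\varepsilon^2=\mathbb E|x'_t-x_t|^2$. For any kernel, it holds with $\varepsilon^2=4\,\mathbb P(x_t\ne x'_t)$.

**Theorem 1 (Risk of Algorithm 1).** *Under Assumption 3,*
$$\mathbb E\|\hat g-g\|^2\le\|(I-\eta L)^mg\|^2+8\eta\,(\varepsilon^2+\|g\|^2).$$
*If all nonzero eigenvalues of $L$ are at least $\lambda_{\min}>0$, the factor $8\eta$ may be replaced by $8/(m\lambda_{\min})$.*

The first term is controlled by a source condition.

**Assumption 4.** $g=L^\beta u$ for some $\beta>0$ and $\|u\|\le R$.

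Put $\theta=2\beta/(2\beta+1)$. Since $\|L^{1/2}g\|=\|\mu\|_{\mathbb H}\le\varepsilon$ and $\|L\|\le1$, Hölder's inequality in the spectral decomposition of $L$ gives
$$\|g\|\le R^{1-\theta}\|\mu\|_{\mathbb H}^\theta,\qquad \|g\|\le\chi_*:=\min\{R,\ R^{1-\theta}\varepsilon^\theta\}.\tag{1}$$
For $0<\chi\le\chi_*$, let $\mathcal M(\beta,R,\varepsilon,\chi)$ be the set of laws satisfying Assumptions 3 and 4 with $\|g\|\le\chi$. We omit the last argument when $\chi=\chi_*$, since it then imposes nothing.

Our kernel lower bounds use the *linear kernel*, by which we mean the inner product on the unit ball of $\ell^2$. Every kernel satisfying Assumption 2 is this kernel composed with a feature map.

**Theorem 2 (Minimax risk).** *Let $\beta>0$, $\varepsilon,R\in(0,1]$, $0<\chi\le\chi_*$ and $n\ge2$. Define*
$$\psi_n=\min\Big\{\chi,\ R^{1-\theta}\Big(\frac{\varepsilon+\chi}{\sqrt n}\Big)^{\theta}\Big\}.$$
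*There are $c,C>0$, depending only on $\beta$, such that:*

1. *For every kernel, Algorithm 1 with a suitable step-size has risk at most $C\psi_n$ on $\mathcal M(\beta,R,\varepsilon,\chi)$.*
2. *For the linear kernel, every estimator has risk at least $c\psi_n$ at some law in this class.*

Three cases illustrate the result.

- If $\varepsilon=R=1$, the rate is $n^{-\beta/(2\beta+1)}$, as in [4].
- If $R=\varepsilon$, the rate over $\mathcal M(\beta,R,\varepsilon)$ is $\varepsilon\,n^{-\beta/(2\beta+1)}$. A perturbation of size $\varepsilon$ is learned with a relative error that does not depend on $\varepsilon$.
- If $R=1$, the rate over $\mathcal M(\beta,1,\varepsilon)$ is $\min\{\varepsilon^\theta,\ \varepsilon^{\theta^2}n^{-\theta/2}\}$.

In the last case the exponent of $\varepsilon$ is $\theta^2$, whereas the analogy with paired means predicts $\theta$. On the unit ball of $\mathbb H$, where $\beta=1/2$, the effective sample size is $n/\varepsilon$ rather than $n/\varepsilon^2$. The reason is that pairing reduces the noise in the numerator $Q-P$ of $g$, but not in the denominator $P^\alpha$. An error in the denominator is multiplied by $g$, which can be much larger than $\varepsilon$. The lower bound shows that no estimator can remove this error.

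### 4.2 Testing equality of the marginals

Consider the null hypothesis $P=Q$ under Assumption 3. The members of a pair need not be exchangeable under this hypothesis, so swapping them does not calibrate a test. The alternative is that $\rho\in\mathcal M(\beta,1,\varepsilon)$ and $\|g\|\ge\Delta$.

**Theorem 3 (Minimax separation).** *Let $\alpha\in(0,1)$, $\beta\ge1/2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/4)$. Suppose that $2n$ pairs are observed, and define*
$$\Delta_*^2=\min\Big\{\Big(\frac\varepsilon n\Big)^{\frac{4\beta}{4\beta+1}},\ \Big(\frac{\varepsilon^2}n\Big)^{\frac{2\beta}{2\beta+1}}\Big\}.$$
*There are $c,C>0$, depending only on $\alpha,\beta,\delta$, such that:*

1. *If $\Delta\ge C\Delta_*$, then for every kernel some one-pass test has both worst-case error probabilities at most $\delta$.*
2. *If $0<\Delta\le c\Delta_*$, then for the linear kernel these two probabilities sum to at least $1-\delta$ for every test.*

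For $\varepsilon>n^{-1/(4\beta)}$ the first term is the smaller one. The test then averages $\hat g(x'_t)-\hat g(x_t)$ over fresh pairs. At $\varepsilon=1$ its rate is the limit, for slowly decaying eigenvalues, of the rate in [12]. For $\varepsilon\le n^{-1/(4\beta)}$ it suffices to threshold the maximum mean discrepancy [14], although that statistic is suboptimal for independent samples [12].

### 4.3 Selection of the step-size

We use a discrepancy principle (see [15] for its use in kernel regression). Its threshold must be data-driven because the noise level contains $\|g\|$.

Let $n\ge4$. On the first $n$ pairs, run Algorithm 1 in parallel with all steps $\eta_j=2^j/n\le1/4$, $j\ge0$, and call the outputs $\hat g_j$. Let $\hat\mu$ and $\hat\Sigma$ be the averages of $D_t$ and $A_t$ over the next $n$ pairs, and put $\|f\|_n^2=\langle f,\hat\Sigma f\rangle_{\mathbb H}$. Return $\tilde g=\hat g_j$ for the smallest $j$ such that
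$$\|\hat\mu-\hat\Sigma\hat g_j\|_{\mathbb H}\le\frac{64}\delta\cdot\frac{\varepsilon+\|\hat g_j\|_n}{\sqrt n}.\tag{2}$$
If there is no such $j$, return $\tilde g=0$.

**Theorem 4 (Adaptation).**

1. *Let $\delta\in(0,1)$. For every $\beta>0$, $0<\varepsilon\le R\le1$ and $\rho\in\mathcal M(\beta,R,\varepsilon)$, with probability at least $1-\delta$,*
$$\|\tilde g-g\|\le C(\beta,\delta)\min\big\{\chi_*,\ R^{1-\theta}(\chi_*/\sqrt n)^\theta\big\}.$$
2. *For the linear kernel, the minimax risks over $\mathcal M(2,1,n^{-5/4})$ and $\mathcal M(4,1,n^{-3/4})$ are of order $n^{-6/5}$ and $n^{-28/27}$. Over their union, every estimator based on $n$ pairs has worst-case risk at least $c/n$.*

Thus the rate of Theorem 2 is reached without knowing $\beta$ or $R$. The input $\varepsilon$ cannot always be dispensed with, even though every displacement is observed. Long jumps that are too rare to appear in the sample can cancel the drift produced by the short ones.

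## 5 Applications

***Smooth ratios on a cube.*** Let $\mathcal X=[0,1]^d$. Let $\mathcal W(s,\varepsilon)$ consist of the laws for which $P^\alpha$ has a density with values in $[1/2,2]$, the Sobolev norm $\|g\|_{H^s}$ is at most $1$, and $\mathbb E|x'_t-x_t|^2\le\varepsilon^2$. Neither marginal has to be smooth.

**Theorem 5 (Sobolev classes).** *Let $\alpha\in(0,1)$, $s>0$ and $\varepsilon\in(0,1]$. Up to constants depending on $\alpha,s,d$, the minimax risk over $\mathcal W(s,\varepsilon)$ is*
$$\min\Big\{n^{-\frac s{2s+d}},\ \ (\varepsilon^2/n)^{\frac s{2s+d+2}},\ \ \varepsilon^{\frac s{s+1}}\Big\}.$$
*Algorithm 1 attains it with a spline kernel.*

Coupling starts to help when $\varepsilon$ falls below the classical bandwidth $n^{-1/(2s+d)}$. The middle exponent is the one found for score estimation in [16]. This agrees with the known link between ratios of nearby distributions and score matching [17, 18].

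***Black-box simulators.*** A simulator maps a parameter $\tau\in[0,1]$ and an unobserved random seed to an output $X_\tau$ with law $P_\tau$. Its score $\dot\ell$ at $\tau=0$ is the locally optimal test statistic. Take $\alpha=0$ and $P=P_0$, and let $\mathcal S_\beta$ be the class of simulators such that, for all $\tau$,
$$\Big\|\frac{dP_\tau}{dP_0}-1-\tau\dot\ell\Big\|\le\tau^2,\qquad \dot\ell=L^\beta u\ \text{ with }\|u\|\le1,\qquad\mathbb E\|K_{X_\tau}-K_{X_0}\|^2_{\mathbb H}\le\tau^2 .$$
In the last condition the two runs share their seed.

**Theorem 6 (Common random numbers).** *Consider estimating $\dot\ell$ in $L^2(P_0)$ over $\mathcal S_\beta$ from $2n$ runs.*

1. *If each seed may be used twice, risk $Cn^{-\beta/(2\beta+1)}$ is attainable for every kernel.*
2. *If every run uses a fresh seed, risk $Cn^{-\beta/(4\beta+1)}$ is attainable for every kernel. For the linear kernel this order cannot be improved, even if the parameter values are chosen adaptively.*

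As $\beta\to\infty$, the exponents tend to $1/2$ and $1/4$. These are the classical exponents for forward-difference estimation of a scalar derivative with and without common random numbers [19, 20].

## 6 Conclusions and further work

Dependence within pairs replaces the constant noise level of LRE by the sum of the within-pair distance and the square root of the divergence. A one-pass method realizes the whole gain at the computational cost of OLRE.

The lower bounds of Theorems 2 and 3 concern the least favorable bounded kernel. A particular kernel or a regular design may allow faster rates. The exact rates for a fixed kernel with arbitrary marginals remain open, as does the testing problem for $\beta<1/2$.

## References

[1] X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.

[2] T. Kanamori, S. Hido, M. Sugiyama. A least-squares approach to direct importance estimation. *JMLR*, 2009.

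[3] M. Yamada, T. Suzuki, T. Kanamori, H. Hachiya, M. Sugiyama. Relative density-ratio estimation for robust distribution comparison. *NeurIPS*, 2011.

[4] A. de la Concha, N. Vayatis, A. Kalogeratos. Online non-parametric likelihood-ratio estimation by Pearson-divergence functional minimization. arXiv:2311.01900, 2023.

[5] Y. Ying, M. Pontil. Online gradient descent learning algorithms. *Found. Comput. Math.*, 2008.

[6] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*, 2016.

[7] N. Mücke, G. Neu, L. Rosasco. Beating SGD saturation with tail-averaging and minibatching. *NeurIPS*, 2019.

[8] D. Filipović, P. Schneider. Kernel density machines. Preprint, 2025.

[9] W. Zellinger, S. Kindermann, S. Pereverzyev. Adaptive learning of density ratios in RKHS. *JMLR*, 2023.

[10] R.-R. Liu, J. Fan, L. Shi, Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

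[11] H. Holzmann, A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.

[12] O. Hagrass, B. Sriperumbudur, B. Li. Spectral regularized kernel two-sample tests. *Ann. Statist.*, 2024.

[13] M. Ditzhaus, D. Gaigall. Testing marginal homogeneity in Hilbert spaces with applications to stock market returns. *TEST*, 2022.

[14] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.

[15] G. Blanchard, N. Krämer. Optimal learning rates for kernel conjugate gradient regression. *NeurIPS*, 2010.

[16] A. Wibisono, Y. Wu, K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. *COLT*, 2024.

[17] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[18] K. Choi, C. Meng, Y. Song, S. Ermon. Density ratio estimation via infinitesimal classification. *AISTATS*, 2022.

[19] P. Glasserman, D. Yao. Some guidelines and guarantees for common random numbers. *Management Sci.*, 1992.

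[20] P. L'Ecuyer, G. Perron. On the convergence rates of IPA and FDC derivative estimators. *Oper. Res.*, 1994.

[21] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] L. Schumaker. *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press, 2007.

## Appendix A. Comparison with OLRE

OLRE [4] estimates $r^\alpha$ itself, using the gradient $A_tf+\lambda_tf-K_{x'_t}$. It starts at $0$ and shrinks toward $0$, so it must learn the constant part of $r^\alpha$ even when $P=Q$. Algorithm 1 starts at the ratio $1$ and learns only the deviation. Accordingly, our source condition is placed on $r^\alpha-1$ rather than on $r^\alpha$.

The $L^2$ bound of [4] covers $1/2\le\beta\le1$ and has constants proportional to $1/\alpha$. It holds with high probability, with polylogarithmic dependence on the confidence level. Our estimation bounds in Theorems 1 and 2 hold in mean square, cover every $\beta>0$, and are uniform in $\alpha\in[0,1)$.

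## Appendix B. Technical results

The constants $c,C$ may change from line to line and depend only on the parameters allowed in the theorem being proved. They never depend on the small constants $c_0,c_1$ introduced below. We write $\sigma^2=\varepsilon^2+\|g\|^2$.

### B.1 Martingale decomposition

Let $g_t=\mathbb Ef_t$ and $e_t=f_t-g_t$. Write $\bar g$ and $\bar e$ for their averages over $m<t\le n$, so that $\hat g=\bar g+\bar e$. Define the martingale differences
$$\xi_t=(D_t-A_tf_{t-1})-(\mu-\Sigma f_{t-1}),\qquad V=\sum_{t=1}^n\mathbb E\|\xi_t\|^2_{\mathbb H}.$$
Since $\mu=S^*g$, every polynomial $W$ satisfies
$$S\,W(\Sigma)\mu=LW(L)g,\qquad\|W(\Sigma)\mu\|_{\mathbb H}^2=\langle g,LW(L)^2g\rangle.\tag{3}$$

**Lemma 1.** *Let $0<\eta\le1/4$. The following hold, with all polynomial inequalities on $[0,1]$.*

(a) *We have $g-\bar g=B(L)g$ for a polynomial with $0\le B(x)\le(1-\eta x)^m$. Moreover,*
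$$\|\bar g\|\le\min\{\|g\|,\sqrt{\eta n}\,\varepsilon\},\qquad\|\bar g\|_{\mathbb H}^2\le\eta n\|g\|^2.$$

(b) *We have $V\le4n\sigma^2$ and $\sum_{t=0}^{n-1}\mathbb E\|f_t\|^2\le n\|g\|^2+\eta V$.*

(c) *We have $\bar e=\sum_{i=1}^nW_i(\Sigma)\xi_i$ with $0\le W_i(x)\le\min\{\eta,1/(mx)\}$. Moreover,*
$$\mathbb E\|\bar e\|^2\le8\eta\sigma^2,\qquad\mathbb E\|\Sigma\bar e\|_{\mathbb H}^2\le16\sigma^2/n,\qquad\mathbb E\|\bar e\|_{\mathbb H}^2\le\eta n\sigma^2.$$

*Proof.* (a) Taking expectations gives $g_t=g_{t-1}+\eta(\mu-\Sigma g_{t-1})$. Hence $g-g_t=(I-\eta L)^tg$, which proves the first claim and $\|g_t\|\le\|g\|$. Also $g_t=\eta\sum_{i=0}^{t-1}(I-\eta\Sigma)^i\mu$, so $\bar g=W(\Sigma)\mu$ with $0\le W(x)\le\min\{\eta n,1/x\}$. Thus $xW(x)^2\le\eta n$. The remaining claims follow from $\|\mu\|_{\mathbb H}\le\varepsilon$ and (3).

(b) Subtracting the two recursions gives $e_t=\eta\sum_{i\le t}(I-\eta\Sigma)^{t-i}\xi_i$. The terms are orthogonal in expectation, and $\eta x\sum_{j\ge0}(1-\eta x)^{2j}\le1$ for $x\in(0,1]$. Therefore $\sum_{t\le n}\mathbb E\|e_t\|^2\le\eta V$. Since $\mathbb E\|f_t\|^2=\|g_t\|^2+\mathbb E\|e_t\|^2$, the second claim follows.

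Next, $0\preceq A_t\preceq I$ implies $\|A_tf\|^2_{\mathbb H}\le\langle f,A_tf\rangle_{\mathbb H}$, so
$$\mathbb E\|\xi_t\|_{\mathbb H}^2\le\mathbb E\|D_t-A_tf_{t-1}\|_{\mathbb H}^2\le2\varepsilon^2+2\mathbb E\|f_{t-1}\|^2.$$
Summing yields $V\le2n\sigma^2+2\eta V$. As $V$ is finite and $\eta\le1/4$, we get $V\le4n\sigma^2$.

(c) The representation holds with
$$W_i(x)=\frac\eta m\sum_{t=\max(i,m+1)}^n(1-\eta x)^{t-i},$$
which satisfies the stated bounds. The three moment bounds follow from orthogonality, part (b), and the inequalities $xW_i^2\le\eta/m$, $x^2W_i^2\le m^{-2}$ and $W_i^2\le\eta^2$. ∎

***Proof of Theorem 1.*** The case $\eta=0$ is trivial. Otherwise apply Lemma 1 to $\mathbb E\|\hat g-g\|^2=\|\bar g-g\|^2+\mathbb E\|\bar e\|^2$. For the last statement, use $xW_i(x)^2\le1/(m^2\lambda_{\min})$ on the spectrum of $\Sigma$. ∎

Since $x^pe^{-yx}\le(p/y)^p$ for $x\ge0$ and $p,y>0$, Assumption 4 and Lemma 1(a) give
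$$\|g-\bar g\|\le R\Big(\frac\beta{\eta m}\Big)^\beta,\qquad\|L^{1/2}(g-\bar g)\|\le R\Big(\frac{\beta+1/2}{\eta m}\Big)^{\beta+1/2}.\tag{4}$$

***Proof of Theorem 2, part 1.*** Define $\lambda$ by $R\lambda^{\beta+1/2}=(\varepsilon+\chi)/\sqrt n$. Then $\psi_n=\min\{\chi,R\lambda^\beta\}$ and $R\lambda^\beta=(\varepsilon+\chi)/\sqrt{n\lambda}$. If $R\lambda^\beta\ge\chi$, take $\eta=0$. Otherwise $n\lambda>1$, and we take $\eta=1/(4n\lambda)$. By (4) and Lemma 1(c), the squared bias and the variance are both at most $CR^2\lambda^{2\beta}$. ∎

### B.2 Couplings with a prescribed ratio

The lower bounds need couplings that move points very little, have an exactly prescribed ratio, and reveal little about that ratio. We build them from a lazy random walk with a small drift. Write $\mathrm{Chi}(\rho,\rho')=\int(d\rho/d\rho'-1)^2d\rho'$. This quantity dominates $\mathrm{KL}(\rho,\rho')$.

**Lemma 2.** *Let $N\ge2$, and let $\pi$ be a probability vector on $\{1,\dots,N\}$ with $\pi_i\ge1/(2N)$. Let $g$ satisfy $\sum_ig_i\pi_i=0$ and $|g_i|\le1/(16N)$. There is a law $\rho[\pi,g]$ on $\{(i,i'):|i-i'|\le1\}$ with $P^\alpha=\pi$ and $Q-P=g\pi$. It is affine in $(\pi,g\pi)$, and any two such laws satisfy*
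$$\mathrm{Chi}\big(\rho[\pi,g],\rho[\pi',g']\big)\le CN^2\big(\|\pi-\pi'\|_\infty+\|g\pi-g'\pi'\|_1\big)^2.$$

*Proof.* Put $F_i=-\sum_{l\le i}g_l\pi_l$. Then $F_0=F_N=0$ and $|F_i|\le1/(16N)$. For $1\le i<N$, set
$$\rho(i,i+1)=\frac1{16N}+\frac{F_i}2,\qquad\rho(i+1,i)=\frac1{16N}-\frac{F_i}2.$$
Choose $\rho(i,i)$ so that row $i$ sums to $(1-\alpha g_i)\pi_i$. The entries just displayed lie in $[\frac1{32N},\frac3{32N}]$. The diagonal entries are at least $\frac{31}{64N}-\frac6{32N}>\frac1{4N}$, and the total mass is $1$.

Column sum minus row sum at $i$ equals $F_{i-1}-F_i=g_i\pi_i$. Hence $Q-P=g\pi$ and $P^\alpha=P+\alpha g\pi=\pi$. Finally, there are at most $3N$ nonzero entries. Each is at least $1/(32N)$ and changes by at most $C(\|\pi-\pi'\|_\infty+\|g\pi-g'\pi'\|_1)$ between the two laws. ∎

Below, $N$ is even and $\varphi_i=(2i-N-1)/(N-1)$. These numbers are nonzero, symmetric about $0$, contained in $[-1,1]$, and spaced by at most $4/N$. Their mean square $v$ lies in $[1/3,1]$.

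Both of the following families are supported on $k$ paths of distinct points $z_{j,i}$, with $j\le k$ and $i\le N$. A pair is generated by choosing $j$ uniformly and then drawing $(i,i')$ from a law of Lemma 2 that depends on a sign $\zeta_j$. Two sign vectors are *neighbors* if they differ in one coordinate. We write $\mathbf e_0,\mathbf e_1,\dots$ for the standard basis of $\ell^2$, and $c_0$ for a sufficiently small constant.

***Family I: unknown drift.*** Given $0<a\le\chi_*$, put $\lambda=(a/R)^{1/\beta}$. Then $\lambda\le1$ and $a\sqrt\lambda\le\varepsilon$. Choose
$$(k,N,w)=\begin{cases}\big(\lfloor\varepsilon^2/\lambda\rfloor,\ 2,\ \varepsilon/2\big)&\text{if }\lambda\le\varepsilon^2,\\[2pt] \big(1,\ 2\lceil2\sqrt\lambda/\varepsilon\rceil,\ \sqrt\lambda\big)&\text{if }\lambda>\varepsilon^2.\end{cases}$$
In both cases,
$$4w/N\le\varepsilon,\qquad w^2v/k\ge\lambda/4,\qquad N^2/k\le36\lambda/\varepsilon^2,\qquad aN\le6.$$
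Let $z_{j,i}=w\varphi_i\mathbf e_j$. On path $j$, take $\pi$ uniform and $g_\zeta(z_{j,i})=c_0a\zeta_j\varphi_i$. Lemma 2 applies, and we call the resulting law $\rho_\zeta$.

Every displacement is at most $\varepsilon$. The function $g_\zeta$ is an eigenfunction of $L$ with eigenvalue $w^2v/k$, so $\|L^{-\beta}g_\zeta\|\le c_04^\beta R$. Thus $\rho_\zeta\in\mathcal M(\beta,R,\varepsilon,a)$ and $\|g_\zeta\|\ge c_0a/\sqrt3$.

Let $\rho_0$ be the same construction with $g=0$. By affinity,
$$d\rho_\zeta/d\rho_0=1+\sum_j\zeta_jH_j,$$
where the $H_j$ have disjoint supports, mean zero, and a common second moment $\iota$ under $\rho_0$. Each path has mass $1/k$, so Lemma 2 gives, for neighbors $\zeta,\zeta'$,
$$\max\{\iota,\ \mathrm{KL}(\rho_\zeta,\rho_{\zeta'})\}\le Cc_0^2a^2N^2/k\le Cc_0^2a^2\lambda/\varepsilon^2.\tag{5}$$

***Family II: unknown denominator.*** Given $0<b\le\chi\le\chi_*$, put
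$$\lambda=(b/R)^{1/\beta},\quad w^2=(\chi/R)^{1/\beta},\quad k=\lceil8/\lambda\rceil,\quad N=2\lceil2/\chi\rceil,\quad\gamma=c_0b/\chi.$$
Then $\lambda\le w^2\le1$, $w\chi\le\varepsilon$ and $4\le N\chi\le6$. Let $z_{j,i}=(w\varphi_i\mathbf e_0+\mathbf e_j)/\sqrt2$, so that all paths run in the same direction. On path $j$, take
$$\pi_i=\frac{1+\gamma\zeta_j\varphi_i}N,\qquad g_\zeta(z_{j,i})=c_0\chi\,(\varphi_i-\gamma v\zeta_j).$$
The mean of $\varphi$ under $\pi$ is $\gamma v\zeta_j$, so Lemma 2 applies. Every displacement is at most $4w/N\le\varepsilon$, and $\|g_\zeta\|\le\chi$.

Flipping $\zeta_j$ changes $\pi$ by at most $2\gamma/N$ in the supremum norm, and $g\pi$ by at most $C\chi\gamma$ in the $\ell^1$ norm. Hence neighbors satisfy
$$\mathrm{KL}(\rho_\zeta,\rho_{\zeta'})\le C\gamma^2/k\le Cc_0^2b^2\lambda/\chi^2.\tag{6}$$

It remains to check Assumption 4, noting that $L$ now depends on $\zeta$. Regard $\varphi$ and $\zeta$ as functions of $(j,i)$. Then
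$$2Lf=w^2\langle\varphi,f\rangle\varphi+\tfrac1k\,\mathbb E[f\mid j].$$
Put $v_0=\|\varphi-\gamma v\zeta\|$. By symmetry of $\varphi$, we have $v_0^2=v-\gamma^2v^2\in[1/4,1]$. The functions $(\varphi-\gamma v\zeta)/v_0$ and $\zeta$ are orthonormal and span an invariant plane. In this basis $2L$ has matrix
$$M=w^2\begin{pmatrix}v_0\\ \gamma v\end{pmatrix}\begin{pmatrix}v_0&\gamma v\end{pmatrix}+\frac1k\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Let $M_1\ge M_2$ be its eigenvalues. The first diagonal entry gives $M_1\ge w^2/4$. Testing on a vector orthogonal to $(v_0,\gamma v)$ gives $M_2\le1/k\le w^2v_0^2/2$. Also
$$M_2\ge\frac{\det M}{\operatorname{tr}M}\ge\frac{w^2v_0^2/k}{2w^2}\ge\frac1{8k}.$$
A unit eigenvector $(y_1,y_2)$ for $M_2$ satisfies $(w^2v_0^2-M_2)y_1=-w^2v_0\gamma vy_2$, so $|y_1|\le4\gamma$. Since $g_\zeta$ is $c_0\chi v_0$ times the first basis vector,
$$\|L^{-\beta}g_\zeta\|\le c_0\chi\big[(8/w^2)^\beta+4\gamma(16k)^\beta\big]\le Cc_0\big[\chi w^{-2\beta}+b\lambda^{-\beta}\big]\le Cc_0R.$$
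Therefore $\rho_\zeta\in\mathcal M(\beta,R,\varepsilon,\chi)$.

***Proof of Theorem 2, part 2.*** Put
$$a=\min\{\chi,R^{1-\theta}(\varepsilon/\sqrt n)^\theta\},\qquad b=\min\{\chi,R^{1-\theta}(\chi/\sqrt n)^\theta\}.$$
Then $\psi_n\le2\max\{a,b\}$.

In Family I we have $a\sqrt\lambda\le\varepsilon/\sqrt n$. By (5), neighboring $n$-sample laws have divergence at most $Cc_0^2$. Flipping one sign changes $g_\zeta$ by $4c_0^2a^2v/k$ in squared norm. Lemma 3 gives risk at least $c\,c_0a$.

In Family II we have $b\sqrt\lambda\le\chi/\sqrt n$, so (6) gives the same bound on the divergence. Each $P^\alpha$ dominates half the uniform law on the points $z_{j,i}$. Flipping $\zeta_j$ shifts $g_\zeta$ on path $j$ by the constant $2c_0^2bv$. Lemma 3 gives risk at least $c\,c_0^2b$. Fixing $c_0$ completes the proof. ∎

### B.3 Proof of Theorem 3

Put $\lambda=\Delta_*^{1/\beta}\le1$. The definition of $\Delta_*$ is equivalent to
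$$\Delta_*^2=\lambda^{2\beta}=\tfrac1n\min\{\varepsilon/\sqrt\lambda,\ \varepsilon^2/\lambda\}.\tag{7}$$
Let $\hat\mu$ be the average of $D_t$ over the last $n$ pairs. Then $\mathbb E\|\hat\mu-\mu\|^2_{\mathbb H}\le\varepsilon^2/n$.

***Upper bound when $\lambda\ge\varepsilon^2$.*** Reject if $\|\hat\mu\|_{\mathbb H}>\varepsilon/\sqrt{\delta n}$. Under the null, $\mu=0$. Under the alternative, (1) gives $\|\mu\|_{\mathbb H}\ge(C\Delta_*)^{1/\theta}=C^{1/\theta}\varepsilon/\sqrt n$. Chebyshev's inequality bounds both errors by $\delta$ when $C$ is large.

***Upper bound when $\lambda<\varepsilon^2$.*** By (7) and $\beta\ge1/2$, we have $1/n\le\Delta_*^2\le\lambda$. Run Algorithm 1 on the first $n$ pairs with $\eta=c_1/(n\lambda)\le c_1\le1/4$, and let $T=\langle\hat g,\hat\mu\rangle_{\mathbb H}$. Then $\mathbb ET=\langle\bar g,g\rangle$, which vanishes under the null. By (4), under the alternative,
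$$\mathbb ET\ge\|g\|^2-Cc_1^{-\beta}\Delta_*\|g\|.$$

Since $0<\alpha<1$, every $f\in\mathbb H$ satisfies
$$\mathbb E\langle f,D_t\rangle_{\mathbb H}^2=\mathbb E\big(f(x'_t)-f(x_t)\big)^2\le C\|f\|^2.\tag{8}$$
Hence $\mathbb E\operatorname{Var}(T\mid\hat g)\le C\,\mathbb E\|\hat g\|^2/n\le C(\|g\|^2+\eta\varepsilon^2)/n$.

The other part of the variance is $\mathbb E\langle\bar e,\mu\rangle^2_{\mathbb H}=\sum_i\mathbb E\langle u_i,\xi_i\rangle_{\mathbb H}^2$, where $u_i=W_i(\Sigma)\mu$. By (3), $\|u_i\|\le\|g\|/m$ and $\|u_i\|^2_{\mathbb H}\le\eta\|g\|^2/m$. By (8),
$$\mathbb E\langle u_i,\xi_i\rangle^2_{\mathbb H}\le C\|u_i\|^2+2\|u_i\|_{\mathbb H}^2\,\mathbb E\|f_{i-1}\|^2.$$
Lemma 1(b) bounds the sum over $i$ by $C\|g\|^2(n^{-1}+\eta\|g\|^2+\eta^2\varepsilon^2)$.

Finally, (7) gives $\eta\varepsilon^2/n\le\Delta_*^4$ and $\eta^2\varepsilon^2\le\Delta_*^4/\lambda\le\Delta_*^2$. Altogether,
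$$\operatorname{Var}T\le C_\alpha\big(\Delta_*^4+\Delta_*^2\|g\|^2+c_1\|g\|^4\big).$$
Reject if $T>\sqrt{C_\alpha/\delta}\,\Delta_*^2$. By Chebyshev's inequality the level is at most $\delta$. The same inequality bounds the other error by $\delta$, once $c_1$ is small and then $\|g\|/\Delta_*$ is large.

***Lower bound.*** We use Ingster's second-moment method [21] on Family I with $a=\Delta_*$. The law $\rho_0$ belongs to the null, and each $\rho_\zeta$ has $\|g_\zeta\|\ge c_0\Delta_*/\sqrt3$. For independent uniform sign vectors $\zeta,\zeta'$,
$$1+\mathrm{Chi}\big(\mathbb E_\zeta\rho_\zeta^{\otimes2n},\rho_0^{\otimes2n}\big)=\mathbb E\Big(1+\iota\sum_j\zeta_j\zeta'_j\Big)^{2n}\le\cosh(2n\iota)^k\le e^{2kn^2\iota^2}.$$
By (5) and (7), $n\iota\le Cc_0^2\min\{\sqrt\lambda/\varepsilon,1\}$. Also $k\le\max\{\varepsilon^2/\lambda,1\}$. The exponent is therefore at most $Cc_0^4$. For small $c_0$, the total variation distance between the mixture and the null is at most $\delta$. ∎

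### B.4 Proof of Theorem 4

***Part 1: uniform bounds.*** Here $\varepsilon\le\chi_*$, so $\sigma^2\le2\chi_*^2\le2R^2$. Write $\hat g_j=\bar g_j+\bar e_j$. The steps grow geometrically, so Lemma 1 gives
$$\mathbb E\sum_{j\le l}\|\bar e_j\|\le C\sqrt{\eta_l}\,\sigma.\tag{9}$$

For fixed $f$, the variable $\langle f,A_tf\rangle_{\mathbb H}$ lies in $[0,\|f\|_{\mathbb H}^2]$ and has mean $\|f\|^2$. Hence $\operatorname{Var}\|f\|_n^2\le\|f\|_{\mathbb H}^2\|f\|^2/n$, which implies $\mathbb E(\|f\|_n-\|f\|)^2\le\|f\|^2_{\mathbb H}/n$. By Lemma 1 and (9),
$$\mathbb E\big(\|\hat g_j\|_n-\|\hat g_j\|\big)^2\le2\eta_j\sigma^2,\qquad\mathbb E\max_j\big(\|\hat g_j\|+\|\hat g_j\|_n\big)\le C\sigma.\tag{10}$$

The seminorm $Z(f)=\|(\hat\Sigma-\Sigma)f\|_{\mathbb H}$ satisfies $\mathbb EZ(f)^2\le\|f\|^2/n$ for fixed $f$. With $\bar g_{-1}=0$, Lemma 1(a) and (4) give
$$\|\bar g_j-\bar g_{j-1}\|\le C\min\{2^{j/2}\varepsilon,\ 2^{-j\beta}R\}.$$
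These bounds sum to at most $C\chi_*$. Writing $\hat g_j$ as a telescoping sum and using (9), we obtain
$$\mathbb E\Big[\|\hat\mu-\mu\|_{\mathbb H}+\max_jZ(\hat g_j)\Big]\le C\chi_*/\sqrt n.\tag{11}$$

By Markov's inequality, on an event of probability at least $1-\delta/2$, the maximum in (10), the bracket in (11) and the sum in (9), for one deterministic $l$, satisfy their bounds with constants depending on $\delta$. We work on this event. In particular,
$$\|\tilde g-g\|\le C\sigma\le C\chi_*.$$

Define $\lambda\le1$ by $R\lambda^{\beta+1/2}=\sigma/\sqrt n$, and let $\Lambda=\Lambda(\beta,\delta)$ be large. If $n\lambda\le\Lambda$, then $\sigma\le\sqrt\Lambda\,R\lambda^\beta=\sqrt\Lambda\,R^{1-\theta}(\sigma/\sqrt n)^\theta$, and the claim follows. Assume from now on that $n\lambda>\Lambda$.

***Part 1: the rule stops in time.*** Let $l$ be the smallest integer with $2^l\ge(2\beta+1)/\lambda$. Then $\eta_l\le(4\beta+2)/(n\lambda)$, so this step belongs to the grid when $\Lambda$ is large. By (4),
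$$\|g-\bar g_l\|\le\sigma/\sqrt\Lambda,\qquad\|\mu-\Sigma\bar g_l\|_{\mathbb H}\le\sigma/\sqrt n.$$
The first inequality, Lemma 1(c) and (10) give $\mathbb E\big|\|\hat g_l\|_n-\|g\|\big|\le C(\beta)\sigma/\sqrt\Lambda$. For large $\Lambda$, it follows that $\varepsilon+\|\hat g_l\|_n\ge\sigma/2$ with probability at least $1-\delta/4$. Moreover,
$$\mathbb E\|\hat\mu-\hat\Sigma\hat g_l\|_{\mathbb H}\le\mathbb E\|\hat\mu-\mu\|_{\mathbb H}+\mathbb EZ(\hat g_l)+\|\mu-\Sigma\bar g_l\|_{\mathbb H}+\mathbb E\|\Sigma\bar e_l\|_{\mathbb H}\le\frac{8\sigma}{\sqrt n}.$$
By Markov's inequality, (2) holds at $j=l$ with probability at least $1-\delta/2$. The selected index is then at most $l$.

***Part 1: error at the selected index.*** By (2), (10) and (11),
$$\|L^{1/2}(g-\tilde g)\|=\|\mu-\Sigma\tilde g\|_{\mathbb H}\le C\chi_*/\sqrt n.$$
Define $\lambda_*$ by $R\lambda_*^{\beta+1/2}=\chi_*/\sqrt n$, and split the spectrum of $L$ at $\lambda_*$. The upper component of $g-\tilde g$ has norm at most $C\chi_*/\sqrt{n\lambda_*}=CR\lambda_*^\beta$. By Lemma 1(a) and (9), the lower component has norm at most
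$$R\lambda_*^\beta+\sum_{j\le l}\|\bar e_j\|\le R\lambda_*^\beta+CR\lambda^\beta\le CR\lambda_*^\beta.$$
Since $R\lambda_*^\beta=R^{1-\theta}(\chi_*/\sqrt n)^\theta$, part 1 follows.

***Part 2.*** The two separate rates follow from Theorem 2. Take Family I with $\beta=2$, $R=1$, $\varepsilon=n^{-5/4}$ and $a=\chi_*=1/n$. It has $k=1$ and $w=n^{-1/4}$. Let $\rho$ be either of its two laws, so that $\|g\|\ge c_0/(\sqrt3\,n)$.

Write $Q-P=\kappa(\nu_+-\nu_-)$, where $\nu_\pm$ are probability measures on the path and $\kappa\le c_0/n$. Define
$$\rho'=\frac{\rho+\kappa\,\nu_+\otimes\nu_-}{1+\kappa}.$$
Its marginals are equal, so its centered ratio is $0$. Its mean squared displacement is at most $n^{-5/2}+4\kappa w^2\le n^{-3/2}$. Hence $\rho'\in\mathcal M(4,1,n^{-3/4})$.

The two $n$-sample laws are within $n\kappa\le c_0$ in total variation, and the measure $P^\alpha$ of $\rho'$ dominates half that of $\rho$. Choosing the target nearer to an estimate defines a test between them, whose errors sum to at least $1-c_0$. Under one of the two laws, the risk is therefore at least a constant multiple of $\|g\|$. ∎

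### B.5 Proof of Theorem 5

Let $h\in(0,1]$ solve
$$h^s=\omega\min\{1,(nh^d)^{-1/2}\},\qquad\omega=\min\{1,\varepsilon/h\}.\tag{12}$$
Then $h^s$ is the claimed rate. Decrease $h$ by a factor of at most $2$ so that $1/h$ is an integer, and redefine $\omega$ accordingly. Relation (12) then holds up to constants.

***Upper bound.*** Use $K(x,y)=\sum_iB_i(x)B_i(y)$, with the splines of Lemma 4. Assumption 2 holds, the nonzero eigenvalues of $L$ are at least $ch^d$, and $\mathbb E\|D_t\|_{\mathbb H}^2\le C\omega^2$.

Let $f=\sum_ia_iB_i$ be the projection of $g$ on the spline space in $L^2(P^\alpha)$, so $\|g-f\|\le Ch^s$. Put $U(x)^2=\sum_{i:B_i(x)\ne0}a_i^2$. By Cauchy–Schwarz,
$$|f(x'_t)-f(x_t)|\le\|D_t\|_{\mathbb H}\big(U(x_t)+U(x'_t)\big).$$
Both marginals have bounded densities, so $U$ has second moment at most $Ch^d\sum_ia_i^2\le C\|f\|^2$ under each. It follows that
$$\|f\|^2=\langle f,g\rangle=\mathbb E[f(x'_t)-f(x_t)]\le C\omega\|f\|.$$
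Hence $\|g\|\le C(\omega+h^s)$.

If $nh^d\le1$, this is at most $Ch^s$, and we take $\eta=0$. Otherwise take $\eta=1/4$. The second form of Theorem 1 and (12) give
$$\mathbb E\|\hat g-g\|^2\le Ch^{2s}+e^{-cnh^d}\|g\|^2+\frac{C(\omega^2+\|g\|^2)}{nh^d}\le Ch^{2s}.$$

***Lower bound.*** Fix a nonzero smooth function $\phi$ supported in $(0,1/2)^d$, with $|\phi|\le1$. Let $y_j$ be the lower corners of the $h^{-d}$ grid cells. Put $A=c_0h^s/\omega$ and $y=(\omega h/2,0,\dots,0)$, so that $|y|\le\varepsilon$. Define
$$F(x)=A\sum_j\zeta_j\,\phi\big((x-y_j)/h\big),\qquad g_\zeta(x)=F(x-y)-F(x).$$
Whenever $x$ and $x+y$ lie in the cube, give the pair $(x,x+y)$ density $\frac18+\frac12F(x)$ and the pair $(x+y,x)$ density $\frac18-\frac12F(x)$, both with respect to $dx$. Put the remaining mass on the diagonal so that $P$ has density $1-\alpha g_\zeta$.

By (12), $A\le Cc_0\le1/8$, so all three densities are at least $1/16$. As in Lemma 2, $Q-P$ has density $g_\zeta$ and $P^\alpha$ is uniform.

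The functions $\omega^{-1}\big(\phi(\cdot-y/h)-\phi\big)$ are supported in the open unit cube. Uniformly over $\omega\in(0,1]$, their derivatives of each order are bounded and their $L^2$ norms are bounded below. Scaling and interpolation give $\|g_\zeta\|_{H^s}\le CA\omega h^{-s}\le1$.

Flipping one sign changes $g_\zeta$ by at least $cA^2\omega^2h^d$ in squared norm. The corresponding $n$-sample divergence is at most $Cnh^dA^2\le Cc_0^2$. Lemma 3 gives risk at least $cA\omega=c\,c_0h^s$. ∎

### B.6 Proof of Theorem 6

***Upper bounds.*** Apply Algorithm 1 to pairs $(X_0,X_\tau)$. Here $\|g-\tau\dot\ell\|\le\tau^2$ and $\|g\|\le2\tau$, so Theorem 1 gives
$$\big(\mathbb E\|\hat g/\tau-\dot\ell\|^2\big)^{1/2}\le C\big[(\eta n)^{-\beta}+\tau+\sqrt\eta\,(1+\varepsilon/\tau)\big].$$
With shared seeds, take $\varepsilon=\tau=n^{-1/2}$ and $\eta=n^{-\theta}/4$. With fresh seeds, take $\varepsilon=2$, $\tau=n^{-\beta/(4\beta+1)}$ and $\eta=\tau^4/4$.

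***Lower bound.*** Put $k=\lceil n^{1/(4\beta+1)}\rceil$ and $a=c_0k^{-\beta}$. Let $X_\tau=Y_\tau\mathbf e_J$, with $J$ uniform on $\{1,\dots,k\}$. Given $J=j$, generate $Y_\tau$ by the quantile transform from the density
$$\tfrac12\big(1+a\min\{\tau,a\}\,\zeta_j\,y\big),\qquad y\in[-1,1].$$
The distribution function differs from the uniform one by at most $a\tau/4$. Thus $|Y_\tau-Y_0|\le a\tau/2\le\tau$ when the seed is shared.

The score is $\dot\ell=a\zeta_jy$. It is an eigenfunction of $L$ with eigenvalue $1/(3k)$, so the source condition holds for small $c_0$. The remainder in the expansion of $dP_\tau/dP_0$ has norm at most $a(\tau-a)_+\le\tau^2$. Hence the simulator belongs to $\mathcal S_\beta$.

For any $\tau$, one run with a fresh seed has divergence at most $Ca^4/k$ between neighbors. By the chain rule, $2n$ adaptively chosen runs have divergence at most $Cna^4/k\le Cc_0^4$. Lemma 3 gives risk at least $ca$, which has order $n^{-\beta/(4\beta+1)}$. ∎

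## Appendix C. Auxiliary results

**Lemma 3 (Assouad; see [22, Section 2.7]).** *Let $\nu$ be a measure, and let $E_1,\dots,E_k$ be disjoint sets. For $\zeta\in\{\pm1\}^k$, let $g_\zeta$ be a function whose restriction to $E_j$ depends only on $\zeta_j$. Suppose that the two possible restrictions to each $E_j$ are at squared $L^2(\nu)$-distance at least $\Delta^2/k$. If the laws of the data under neighboring sign vectors have Kullback–Leibler divergence at most $1/2$, then every estimator satisfies*
$$\max_\zeta\mathbb E_\zeta\|\tilde g-g_\zeta\|_{L^2(\nu)}^2\ge\Delta^2/16.$$

**Lemma 4 (B-splines; see [23]).** *Let $(B_i)$ be the tensor-product B-splines of degree $\lceil s\rceil$ on $[0,1]^d$, with uniform mesh $h$ and repeated boundary knots. With constants depending only on $s$ and $d$:*

1. *The $B_i$ are nonnegative, sum to one, and are $C/h$-Lipschitz. Their supports have volume at most $Ch^d$, and at most $C$ of them are nonzero at any point.*
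2. *For all coefficients, $ch^d\sum_ia_i^2\le\|\sum_ia_iB_i\|^2_{L^2(dx)}\le Ch^d\sum_ia_i^2$.*
3. *Every $g\in H^s$ lies within $Ch^s\|g\|_{H^s}$ of their span in $L^2(dx)$.*
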